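\documentclass[journal,onecolumn,draftcls]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MTDL}{\mathrm{MTDL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Reliability of k-out-of-n Data Storage with Serial and Parallel Repair at Fixed Disk Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A repair takes a deterministic time because disks are read and written at fixed speeds. We take these speeds as given and optimize the reliability of a $k$-out-of-$n$ system, $m=n-k\ge2$, over all codes and repair algorithms. The disks are large and are served by a controller with negligible memory. For parallel repair we find the limit for every failure history. The data can be kept if the sum over the disks of $\min\{$size, write speed $\times$ age, read speed $\times$ remaining life$\}$ always exceeds the file size, and cannot be kept if it falls below. When the disks can compute, a scheme that is never told of a failure attains this limit, and foreknowledge of the failures does not help. For Poisson failures we give a closed formula that is asymptotically equal to the optimal mean time to data loss, both when failures are rare and when $n$ grows at a fixed code rate below an explicit threshold. For rare failures and equal speeds, the optimum exceeds the known value for restarted deterministic repair by the factor $m!$ with serial repair and by $m!\lfloor m/2\rfloor!\lceil m/2\rceil!$ with parallel repair. An explicit Reed--Solomon scheme approaches both values.
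\end{abstract}

\section{Introduction}

Erasure codes protect stored data only as long as repair keeps ahead of failure. The usual measure of this protection is the mean time to data loss (MTDL). Consider $n$ disks with failure rate $\lambda$ that hold $k$ disks' worth of data, and put $m=n-k$. Aggarwal \cite{Agg} analyzed repairs that take a fixed time $t_{rep}$ and restart at each new failure. He found that serial and parallel repair have the same leading term as $\lambda\to0$, namely
\begin{equation}\label{eq:base}
\MTDL_0=\frac{(k-1)!}{n!\,\lambda\,(\lambda t_{rep})^{m}}.
\end{equation}
With exponential repair times, serial repair also gives \eqref{eq:base} \cite{Chen}, while parallel repair gives $m!$ times as much \cite{Angus}. Constant and general repair times have been studied in \cite{CV,VI}. Adapting the number of helper disks gains a further factor $m!$ in the exponential models when bandwidth is allotted per link \cite{Opp}. Each of these results evaluates a particular repair procedure. They leave open how reliable the same disks could be under the best procedure, and whether parallel repair would then be of any use.

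Limits that hold for every code are known for repair traffic. The cut-set bound of Dimakis et al.\ \cite{Dim} gives the traffic needed for repairs that are completed between failures. Luby \cite{Luby} allows arbitrary repair algorithms and bounds their total read rate, sharply when $n\to\infty$ and the storage overhead tends to zero. These results do not determine the best lifetime of a given array. Haeupler, Kim and M\'edard \cite{HKM}, building on \cite{Ho}, show that random linear coding with finite buffers attains the minimum cut of a time-expanded network. That cut remains to be evaluated in each application, and it is a minimum over exponentially many candidates.

In this paper a disk has unit size, read speed $r$ and write speed $w$, and the code and the repair algorithm are free. The controller has negligible memory, its schedule does not depend on the file, and $m\ge2$. Our main result, Theorem~\ref{thm:path}, shows that under parallel repair the amount of data that can be carried from time $0$ to time $t$ is
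\[
\min_{0\le\tau\le t}\ \sum_{i=1}^n\min\{1,\ w\cdot(\text{age of disk $i$ at }\tau),\ r\cdot(\text{remaining life of disk $i$ at }\tau)\}.
\]
Here the age of an original disk, and the remaining life of a disk that survives to $t$, count as infinite. The formula holds for every failure history, and one scheme, in which the disks compute linear combinations, attains it for all histories. The key step shows that every cut of the time-expanded network costs at least an average of cuts taken at single instants.

For Poisson failures this leads to a closed formula for the optimal MTDL that is asymptotically exact as $\lambda\to0$ and, below a threshold code rate, as $n\to\infty$ (Theorems~\ref{thm:nu} and~\ref{thm:large}). For $\lambda\to0$ we also solve the serial model and all intermediate ones, using an explicit scheme that needs no computation at the disks (Theorem~\ref{thm:rare}). When $r=w=1/t_{rep}$, optimal parallel repair is better than optimal serial repair by the factor $\lfloor m/2\rfloor!\lceil m/2\rceil!$. Thus the equality found in \cite{Agg} persists at the optimum for $m=2$ and fails for every $m\ge3$.

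Section II sets up the model and treats rare failures, starting from serial repair. Section III solves the parallel model. Section IV evaluates the formulas, and Section V lists what remains open.

\section{Serial Repair Model}

We describe serial repair by a limit on the total write speed. The same analysis covers $c$ simultaneous writes, so we keep $c\in\{1,\dots,n\}$ as a parameter. Serial repair is $c=1$ and parallel repair is $c=n$. A code together with a repair algorithm is called an \emph{$\varepsilon$-scheme} if it operates under the following assumptions.
\begin{enumerate}
\item Each of $n$ positions holds a disk of size one unit. A unit is $B$ bits, and the scheme may choose $B$. A file of $k\ge1$ units is encoded onto the disks at time $0$, and $m=n-k\ge2$.
\item A failed disk is replaced at once by a blank one, which can itself fail. Unless stated otherwise, the failures in the $n$ positions are independent Poisson processes of rate $\lambda$.
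\item Repair proceeds in rounds, finitely many in any bounded interval. In a round the disks send messages to a controller, the controller sends messages back, and the disks update their contents. Each party may apply any function to the data it holds. Between rounds the controller keeps at most $\varepsilon$ units. A failure at the time of a round precedes the round.
\item In any interval of length $s$, each disk sends at most $rs+\varepsilon$ units and receives at most $ws+\varepsilon$ units. All disks together receive at most $cws+\varepsilon$ units. Here $0<r,w<\infty$.
\item The times of the rounds, the message lengths and the functions used may depend on past failures and on a random seed, but not on the file.
\item The data are intact at time $t$ if, given the failure history and the seed, the contents of the disks and of the controller determine the file. The time to data loss $T$ is the time at which this ceases to hold.
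\end{enumerate}
A scheme is \emph{clairvoyant} if it may also use future failures in 5). Direct traffic between disks is covered, since it can be routed through the controller. The repair procedures of \cite{Agg} run at the speeds $r=w=1/t_{rep}$. The optimal mean time to data loss is
\[
\MTDL^*_c=\lim_{\varepsilon\downarrow0}\ \sup_{\varepsilon\text{-schemes}}\E T .
\]

\begin{theorem}\label{thm:rare}
Fix $n,k,c,r,w$, and let $v_j=\min\{jw,\ cw,\ (m+1-j)r\}$. As $\lambda\to0$,
\begin{equation}\label{eq:rare}
\MTDL^*_c\sim\frac{(k-1)!\,m!}{n!\,\lambda^{m+1}}\prod_{j=1}^m v_j .
\end{equation}
The upper bound also holds for clairvoyant schemes. The constant is approached arbitrarily closely by an explicit scheme, based on Reed--Solomon codes, in which the disks only return and overwrite stored symbols.
\end{theorem}

All our impossibility results rest on the next lemma. It is the replay argument of Luby \cite{Luby}, with option (b) added to account for the write speed.

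\begin{lemma}\label{lem:replay}
Fix an $\varepsilon$-scheme, possibly clairvoyant, a failure history, a seed, and times $\tau\le t$. For each disk present at time $\tau$, choose one of the following records:
\begin{enumerate}
\item[(a)] its contents at time $\tau$;
\item[(b)] if it was installed blank, all messages it has received up to time $\tau$;
\item[(c)] if it fails in $(\tau,t]$, all messages it sends after time $\tau$.
\end{enumerate}
If the chosen records have total length less than $k-\varepsilon$, then the data are not intact at time $t$.
\end{lemma}

\begin{proof}
Record (b) determines record (a). Given the records and the controller's memory at time $\tau$, we can replay all rounds in $(\tau,t]$. The messages of a disk of type (c) are taken from its record, and all other disks are simulated. The disks of type (c) are gone by time $t$. Hence the state at time $t$ is a function of fewer than $kB$ bits, and it cannot determine the file.
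\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
\emph{Upper bound.} Consider $m+1$ consecutive failures in distinct positions, at times $s_0<\dots<s_m$, and put $x_j=s_j-s_{j-1}$. During $(s_{j-1},s_j)$, $j$ of these positions have already failed and $m+1-j$ have yet to fail. Since $\min\{j,c\}w$ is nondecreasing in $j$ and $(m+1-j)r$ is decreasing, there is a $j^*\in\{0,\dots,m\}$ with $v_j=\min\{j,c\}w$ for $j\le j^*$ and $v_j=(m+1-j)r$ for $j>j^*$.

Apply Lemma~\ref{lem:replay} with $\tau=s_{j^*}$ and $t=s_m$. Use (b) for the disks installed at $s_0,\dots,s_{j^*}$, (c) for the disks that fail at $s_{j^*+1},\dots,s_m$, and (a) for the other $k-1$ disks. The total length is at most $k-1+\sum_jv_jx_j+O(\varepsilon)$, where the implied constant depends only on $n$. So there is an $\eta=O(\varepsilon)$ such that the data are lost whenever $\sum_jv_jx_j<1-\eta$.

The region $\{x\ge0:\sum_jv_jx_j<1-\eta\}$ has volume $(1-\eta)^m/(m!\prod_jv_j)$, and on it $s_m-s_0\le d:=1/\min\{r,w\}$. Therefore a window of length $h>d$ contains exactly $m+1$ failures, forming such a fatal group, with probability at least
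\[
p=e^{-n\lambda h}(h-d)\,\frac{n!\,\lambda^{m+1}}{(k-1)!}\,\frac{(1-\eta)^m}{m!\prod_jv_j}.
\]
Disjoint windows are independent, so $\E T\le h/p$. Take $h=\lambda^{-1/2}$, let $\varepsilon\to0$, and then let $\lambda\to0$.

\emph{The scheme.} Let $L=\operatorname{lcm}(1,\dots,m)$ and take a field of characteristic two with at least $(n+1)L$ elements. Split the file into $N$ stripes. Encode each stripe with an $[nL,kL]$ Reed--Solomon code, and store a block of $L$ symbols on each disk. A block has size $1/N$. When the system is in this state, a failure starts an \emph{episode} with two phases.

In the first phase the stripes are \emph{protected} one after another. Suppose that $j\le m$ positions have failed so far in the episode, and put $u=m+1-j$. The controller waits for a time $1/(Nv_j)$, restarting the wait if a failure occurs. It then reads $L/u$ symbols of the next stripe from each of the other $n-j$ disks. It treats them as the information symbols of a systematic Reed--Solomon code with $L$ parity symbols, and it writes $L/j$ of the parity symbols into the stripe's block on each of the $j$ replacement disks.

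In the second phase the controller sweeps through the stripes. For each stripe it waits for a time $(1/r+n/w)/N$, reads all blocks, decodes, and rewrites the $n$ original blocks. The episode ends after the first sweep during which no disk fails. If a prescribed step is impossible, the scheme stops.

In the first phase a disk sends at a rate of at most $v_j/u\le r$ and receives at a rate of at most $v_j/j\le w$, and the total write rate is at most $v_j\le cw$. The second phase respects the same limits. Each round is paid for by the wait before it, so this is an $\varepsilon$-scheme with $\varepsilon=n/N$.

\emph{Lower bound.} Call an episode \emph{bad} if it contains at least $m+2$ failures, or if its first $m+1$ failures are in distinct positions and all occur in the first phase. We claim that no data are lost in any other episode.

If at most $m$ positions fail, every stripe keeps $k$ original blocks. Otherwise there are exactly $m+1$ failures, in distinct positions, and all stripes are protected before the last one. A stripe that has been rewritten loses at most $m$ blocks afterwards. Consider a stripe that has not been rewritten, and that was protected after $j$ failures. Its $L$ parity symbols survive, because no position fails twice. Of the disks that were read for it, $u$ fail, which erases $u\cdot L/u=L$ of the symbols read. The parity symbols recover these. Together with the $k-1$ surviving original blocks, this gives $kL$ distinct symbols of the stripe, and the claim follows.

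Until it becomes bad, an episode lasts at most a constant time, independent of $\lambda$ and $N$. So it contains $m+2$ failures with probability $O(\lambda^{m+1})$. In an episode that is bad in the second way, the gaps $x_j$ between the failures satisfy $\sum_j\lfloor Nv_jx_j\rfloor<N$, and hence $\sum_jv_jx_j<1+m/N$. Thus an episode is bad with probability
\[
p_{bad}\le(n-1)(n-2)\cdots(n-m)\,\lambda^m\,\frac{(1+m/N)^m}{m!\prod_jv_j}+O(\lambda^{m+1}).
\]
Episodes are independent, and each is preceded by an idle period of mean $1/(n\lambda)$. Hence $\E T\ge1/(n\lambda p_{bad})$. Let $N\to\infty$ and then $\lambda\to0$.
\end{proof}

\begin{corollary}\label{cor:factor}
Let $w=1/t_{rep}$. As $\lambda\to0$,
\[
\frac{\MTDL^*_c}{\MTDL_0}\longrightarrow
\begin{cases}
m! & \text{if } c=1,\ r\ge w,\\
m!\,\lfloor m/2\rfloor!\,\lceil m/2\rceil! & \text{if } c\ge\lceil m/2\rceil,\ r=w,\\
(m!)^2 & \text{if } c\ge m,\ r\ge mw .
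\end{cases}
\]
\end{corollary}

\begin{proof}
In the three cases, $v_j/w$ equals $1$, $\min\{j,m+1-j\}$ and $j$, respectively.
\end{proof}

The serial factor $m!$ is what one gains by not restarting repairs, so the corollary says that no code can gain more. The value $(m!)^2\MTDL_0$ appears in \cite{Opp} for parallel repair with a separate bandwidth on each link. It is out of reach when the limit $r=w=1/t_{rep}$ applies to each disk.

Our scheme uses two earlier ideas. Serving the most exposed stripes first is prioritized rebuilding, as in \cite{VI}. The fraction $1/(m+1-j)$ read from each helper is that of a minimum-storage regenerating code with $n-j$ helpers \cite{Dim,Opp}. The codes of \cite{YB} repair a block at this cost for every $j$, but they use blocks whose length is exponential in $n$. Writing temporary parity in place of the lost block gives the same protection with $\operatorname{lcm}(1,\dots,m)$ symbols per block.

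\section{Parallel Repair Model}

The parallel model consists of assumptions 1)--6) with $c=n$. We write $\MTDL^*$ for $\MTDL^*_n$. At first the failure history is arbitrary, with finitely many failures in each bounded interval.

For $0\le\tau\le t$, let $\alpha_i(\tau)$ be the time since the last failure of position $i$ in $(0,\tau]$. Let $\gamma_i(\tau,t)$ be the time until its first failure in $(\tau,t]$. Each is $\infty$ if there is no such failure. Define
\begin{equation}\label{eq:C}
y_i(\tau,t)=\min\{1,\ w\alpha_i(\tau),\ r\gamma_i(\tau,t)\},\qquad
C(t)=\min_{0\le\tau\le t}\sum_{i=1}^ny_i(\tau,t).
\end{equation}
Each $y_i$ is continuous in $\tau$, and $C$ is nonincreasing. Let $T^*=\inf\{t:C(t)<k\}$.

\begin{theorem}\label{thm:path}
In the parallel model the following hold.
\begin{enumerate}
\item[(i)] If $C(t)<k-(n+1)\varepsilon$, then every $\varepsilon$-scheme, even a clairvoyant one, has lost the data by time $t$.
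\item[(ii)] There is a sequence of $\varepsilon_l$-schemes, with $\varepsilon_l\to0$, whose rounds make no use of the failure history and which has the following property. For every history and every $t$ with $C(t)>k$, the probability over the seed that the data are intact at time $t$ tends to $1$ as $l\to\infty$.
\item[(iii)] For Poisson failures, $\MTDL^*=\E T^*$, whether or not clairvoyant schemes are allowed.
\end{enumerate}
\end{theorem}

A cut of the time-expanded network may place the controller on the source side during an arbitrary set of rounds. The next lemma replaces this set by a random initial segment.

\begin{lemma}\label{lem:majorant}
For every $I\subseteq\{1,\dots,K\}$ there is a random variable $\tau\in\{0,\dots,K\}$ such that, for all integers $0\le b\le d\le K$,
\begin{align}
\E\big[(\tau-b)\one\{b\le\tau\le d\}\big]&\le\big|\{b+1,\dots,d\}\cap I\big|,\label{eq:m1}\\
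\E\big[(d-\tau)\one\{b\le\tau\le d\}\big]&\le\big|\{b+1,\dots,d\}\setminus I\big|.\label{eq:m2}
\end{align}
\end{lemma}

\begin{proof}
Let $F(p)=|I\cap\{1,\dots,p\}|$, and let $\hat F$ be its least concave majorant on $\{0,\dots,K\}$. The increments of $\hat F$ are nonincreasing. They are slopes of chords of $F$, so they lie in $[0,1]$. We may therefore define $\tau$ by
\[
\Pr(\tau\ge p)=\hat F(p)-\hat F(p-1),\qquad 1\le p\le K.
\]
Every point $p$ in the support of $\tau$ is an endpoint or a corner of $\hat F$, so $\hat F(p)=F(p)$ there.

Both inequalities are trivial if $[b,d]$ misses the support. To prove \eqref{eq:m1}, lower $d$ to the largest support point in $[b,d]$. This leaves the left side unchanged and does not increase the right side. The left side is then at most
\[
\sum_{p=b+1}^d\Pr(\tau\ge p)=\hat F(d)-\hat F(b)\le F(d)-F(b).
\]
To prove \eqref{eq:m2}, raise $b$ to the smallest support point in $[b,d]$. The left side is then at most
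\[
\sum_{p=b+1}^d\Pr(\tau<p)=d-b-\big(\hat F(d)-\hat F(b)\big)\le d-b-\big(F(d)-F(b)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
(i) Take a minimizing $\tau$ in \eqref{eq:C}. The disk in position $i$ has a record of length at most $y_i(\tau,t)+\varepsilon$, and Lemma~\ref{lem:replay} applies.

(ii) \emph{The scheme.} We use random linear coding with recombination, as in \cite{HKM}. Put
\[
\delta=1/l,\qquad L=l^2,\qquad R=\lfloor r\delta L\rfloor,\qquad W=\lfloor w\delta L\rfloor .
\]
Each disk stores $L$ symbols of $\mathbb F_{2^l}$. Initially these are random linear combinations of the $kL$ file symbols, and a blank disk stores zeros. Round $p$ takes place at time $p\delta$. Each disk sends $R$ random combinations of its symbols. The controller sends to each disk $W$ random combinations of the $nR$ symbols it received, and it keeps nothing. Each disk then replaces its contents by $L$ random combinations of its $L$ old and $W$ new symbols. All coefficients are independent and uniform. This is an $\varepsilon_l$-scheme with $\varepsilon_l=n\max\{r,w\}\delta$.

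\emph{The network.} Fix the history and $t$, and let $K=\lfloor t/\delta\rfloor$. Form a directed graph with a source, a sink, controller nodes $h_1,\dots,h_K$, and the following edges for each position $i$.
\begin{itemize}
\item For $0\le p\le K$, an edge $\mathrm{in}(i,p)\to\mathrm{out}(i,p)$ of capacity $L$.
\item For $1\le p\le K$, an edge $h_p\to\mathrm{in}(i,p)$ of capacity $W$.
\item For $1\le p\le K$, if position $i$ has no failure in $((p-1)\delta,p\delta]$, an edge $\mathrm{out}(i,p-1)\to h_p$ of capacity $R$ and an infinite edge $\mathrm{out}(i,p-1)\to\mathrm{in}(i,p)$.
\item An infinite edge from the source to $\mathrm{in}(i,0)$. If position $i$ has no failure in $(K\delta,t]$, also an infinite edge from $\mathrm{out}(i,K)$ to the sink.
\end{itemize}
The nodes of one disk form a \emph{chain} $\mathrm{in}(i,a)\to\mathrm{out}(i,a)\to\dots\to\mathrm{out}(i,e)$. Call the chain \emph{initial} if $a=0$ and \emph{final} if it is joined to the sink. For an integer $\tau$, define
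\[
g(\tau)=\one\{a\le\tau\le e\}\,\min\{L,\ W(\tau-a+1),\ R(e-\tau)\},
\]
where the second entry is omitted for an initial chain and the third for a final chain.

\emph{The minimum cut.} Take any cut of finite capacity. Let $I$ be the set of $p$ for which $h_p$ is on the source side, and take $\tau$ from Lemma~\ref{lem:majorant}. Every finite edge touches exactly one chain, so the capacity of the cut is the sum of the costs of the chains. We claim that each chain costs at least $\E g(\tau)$.

This is clear if one of its edges of capacity $L$ is cut. Otherwise the chain never passes from the source side to the sink side. So it consists of a segment on the sink side followed by a segment on the source side, and either may be empty. Let $x$ be the last index with $\mathrm{in}(i,x)$ on the sink side, or $x=a-1$ if there is none. An initial chain has $x=a-1$, and a final chain has $x=e$. In all cases
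\[
g(\tau)\le W(\tau-a+1)\one\{a\le\tau\le x\}+R(e-\tau)\one\{x+1\le\tau\le e\}.
\]
Apply \eqref{eq:m1} with $(b,d)=(a-1,x)$ if $x\ge a$, and \eqref{eq:m2} with $(b,d)=(x+1,e)$ if $x<e$. This gives
\[
\E g(\tau)\le W\big|\{a,\dots,x\}\cap I\big|+R\big|\{x+2,\dots,e\}\setminus I\big| .
\]
The first term counts cut edges from the controller into the sink segment. The second counts cut edges from the source segment to the controller. This proves the claim.

It follows that the minimum cut is at least $\min_{0\le\tau\le K}\sum_{\text{chains}}g(\tau)$. For a given $\tau$, each position $i$ has exactly one chain with $a\le\tau\le e$. If this chain is not initial, then $\alpha_i(\tau\delta)\le(\tau-a+1)\delta$. If it is not final, then $\gamma_i(\tau\delta,t)\le(e-\tau+1)\delta$. Hence $g(\tau)\ge L\,(y_i(\tau\delta,t)-O(1/l))$, with an implied constant depending only on $r$ and $w$. The minimum cut is therefore at least $L(C(t)-O(1/l))$, which exceeds $kL$ for large $l$.

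\emph{Decoding.} We finish with the argument of \cite{Ho}. By the integral max-flow min-cut theorem there are $kL$ source--sink paths that together respect the capacities. Setting the coefficients to $0$ or $1$ routes one file symbol along each path. So the matrix that maps the file to the symbols stored at time $t$ has a $kL\times kL$ minor that is a nonzero polynomial in the coefficients. Its degree is at most $kL(3K+1)$. By the Schwartz--Zippel lemma it vanishes with probability at most $kl^2(3lt+1)2^{-l}$, which tends to $0$.

(iii) We first show that $\Pr(C(t)=k)=0$. The sum in \eqref{eq:C} is concave in $\tau$ between consecutive failures. It is nonincreasing before the first failure and nondecreasing after the last. So either $C(t)=n$, or the minimum is attained at a failure time. At a failure time the sum is either $n-1$, or an integer plus one of finitely many nonconstant linear functions of the failure times. Given their number, the failure times have a density. Since $k\le n-2$, the assertion follows.

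Now (ii) and Fatou's lemma give $\MTDL^*\ge\int_0^\infty\Pr(C(t)\ge k)\,dt=\E T^*$. By (i), every $\varepsilon$-scheme satisfies
\[
\E T\le\int_0^\infty\Pr\big(C(t)\ge k-(n+1)\varepsilon\big)\,dt .
\]
The probability $\Pr(C(t)\ge1/2)$ decays exponentially in $t$, because in each unit interval all positions fail almost simultaneously with a fixed positive probability. By dominated convergence the bound tends to $\E T^*$ as $\varepsilon\to0$.
\end{proof}

We next evaluate $\E T^*$ for Poisson failures. Extend the failure processes to the whole line. Let $Y_i(s)$ be the minimum of $1$, $w$ times the time since the last failure of position $i$, and $r$ times the time to its next failure. Put
\[
Z(s)=\sum_{i=1}^nY_i(s),\qquad D=\frac1r+\frac1w,\qquad\rho=\lambda D,\qquad p_0=\Pr(Z(0)<k).
\]
The process $Z$ is stationary, continuous and piecewise linear.

The age and the remaining life at time $0$ are independent exponential variables. Hence $Y_i(0)$ is the minimum of $1$ and an exponential variable of rate $\rho$. If $Y_i(0)=1$, the slope $Y_i'(0)$ is almost surely $0$. Given any value $Y_i(0)<1$, the slope is $w$ with probability $r/(r+w)$ and $-r$ with probability $w/(r+w)$. This law has mean $0$ and variance $rw$. Let $S_j$ be the sum of $j$ independent slopes with this law, and let $S_j^-=\max\{-S_j,0\}$. Let $\psi_j$ be the density of the sum of $j$ independent uniform variables on $[0,1]$. Define
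\begin{equation}\label{eq:nu}
\nu=e^{-\rho k}\sum_{j=m+1}^n\binom nj\rho^j\,\psi_j(m)\,\E S_j^- .
\end{equation}
Here $(j-1)!\,\psi_j(m)$ is the Eulerian number that counts the permutations of $j-1$ letters with $m-1$ descents.

\begin{theorem}\label{thm:nu}
In the parallel model with Poisson failures, for all $\lambda,r,w>0$,
\begin{equation}\label{eq:bounds}
\frac{(1-\sqrt{p_0})^2}{\nu}\le\MTDL^*\le\frac{D}{p_0}.
\end{equation}
Moreover, $\MTDL^*\sim1/\nu$ as $\lambda\to0$ with $n,k,r,w$ fixed.
\end{theorem}

\begin{proof}
Let $p(h)=\Pr(\min_{[0,h]}Z<k)$. We first show that, for $h\ge0$,
\begin{equation}\label{eq:window}
\frac{h\,(1-p(h))}{p(h)}\le\E T^*\le\frac{h+D}{p(h)} .
\end{equation}
Deleting the failures outside $(0,t]$ turns $Y_i(\tau)$ into $y_i(\tau,t)$, and deleting failures can only increase $Y_i$. Hence $C(t)\ge\min_{[0,t]}Z$. The events $\{\min_{[ih,(i+1)h]}Z\ge k\}$ are decreasing in the set of failures. By the Harris--FKG inequality for Poisson processes \cite[Ch.~20]{LP}, the probability of their intersection is at least the product of their probabilities. So $\Pr(C(jh)\ge k)\ge(1-p(h))^j$, and summing over $j\ge1$ gives the lower bound.

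The restriction of $Z$ to $[s,s+h]$ depends only on the failures in $(s-1/w,\,s+h+1/r)$. If this window lies in $(0,t]$, then $Z$ agrees on $[s,s+h]$ with the sum in \eqref{eq:C}. Thus consecutive windows of length $h+D$ independently force $C$ below $k$, each with probability $p(h)$. This gives the upper bound.

Next we use Rice's method to bound $p(h)$. On the event that exactly $j\ge1$ of the $Y_i(0)$ are below $1$, the variable $Z(0)$ has the density $\binom nj\rho^je^{-\rho x}\psi_j(n-x)$, and $Z'(0)$ is an independent copy of $S_j$. Let $N_x$ be the number of downcrossings of level $x$ by $Z$ in $[0,h]$. Changing variables on each linear piece gives
\[
\int_{k-\eta}^kN_x\,dx=\int_0^h\one\{k-\eta<Z(s)<k\}\,Z'(s)^-\,ds .
\]
The terms with $j\le m$ have no density below $k$, and the other densities are continuous. So the mean of the right side is $\eta h(\nu+o(1))$ as $\eta\to0$. If $Z(0)\ge k>\min_{[0,h]}Z$, then the left side is at least $\eta$ for all small $\eta$. By Fatou's lemma,
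\[
p(h)\le p_0+\nu h .
\]
Taking $h=(\sqrt{p_0}-p_0)/\nu$ and $h=0$ in \eqref{eq:window} gives the two bounds in \eqref{eq:bounds}.

As $\lambda\to0$, the term $j=m+1$ dominates \eqref{eq:nu}, and $\psi_{m+1}(m)=1/m!$. Let $j^*=\lfloor(m+1)r/(r+w)\rfloor$. De Moivre's formula for the mean absolute deviation of a binomial variable gives
\[
\E S_{m+1}^-=\frac{(m+1)!\;r^{j^*+1}w^{m+1-j^*}}{j^*!\,(m-j^*)!\,(r+w)^{m+1}} .
\]
For $c=n$ we have $\prod_jv_j=j^*!\,(m-j^*)!\,w^{j^*}r^{m-j^*}$. Substituting shows that $1/\nu$ is asymptotic to the right side of \eqref{eq:rare}.
\end{proof}

The same formula is asymptotically exact for large systems, in which many repairs are in progress at all times. Let
\[
\kappa^*=\E Y_1(0)=\frac{1-e^{-\rho}}{\rho},\qquad
\varphi(\theta)=\E e^{-\theta Y_1(0)}=\frac{\rho+\theta e^{-(\rho+\theta)}}{\rho+\theta}.
\]

\begin{theorem}\label{thm:large}
In the parallel model with Poisson failures, fix $\lambda,r,w$ and $\kappa\in(0,1)$. Let $k=\lfloor\kappa n\rfloor$ and $n\to\infty$. If $\kappa>\kappa^*$, then $\limsup\MTDL^*\le D$. If $\kappa<\kappa^*$, then
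\begin{equation}\label{eq:large}
\MTDL^*\sim\frac1\nu\sim\frac{2\pi\sigma}{\sqrt{rw\beta}}\;\varphi(\theta)^{-n}e^{-\theta k},
\end{equation}
where $\theta>0$ solves $-\varphi'(\theta)/\varphi(\theta)=\kappa$, $\sigma^2=(\log\varphi)''(\theta)$, and $\beta=1-e^{-(\rho+\theta)}/\varphi(\theta)$.
\end{theorem}

\begin{proof}
If $\kappa>\kappa^*$, then $p_0\to1$ by the law of large numbers, and \eqref{eq:bounds} applies.

Let $\kappa<\kappa^*$, and put $\sigma_1^2=rw\beta$ and $G=\varphi(\theta)^ne^{\theta k}$. The strictly convex function $x\mapsto\log\varphi(x)+\kappa x$ vanishes at $0$ and has its minimum at $\theta$. So $G\to0$ exponentially fast. Define a probability measure $Q$ by
\[
d\Pr=G\,e^{\theta(Z(0)-k)}\,dQ .
\]
Under $Q$ the positions are still independent and identically distributed. The variable $Y_i(0)$ has mean $\kappa$ and variance $\sigma^2$, and it is below $1$ with probability $\beta$. The law of the slopes given the values is unchanged. Let $J$ be the number of $i$ with $Y_i(0)<1$.

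\emph{Step 1: the probability $p_0$.} We use the local limit theorem for nonlattice sums with finite variance \cite{Stone}. It states that, for each $a>0$ and uniformly in $x$,
\begin{equation}\label{eq:llt}
\sigma\sqrt{2\pi n}\;Q\big(Z(0)\in[x,x+a)\big)=a\,e^{-(x-\kappa n)^2/(2n\sigma^2)}+o(1).
\end{equation}
Let $P'=\Pr(\,\cdot\mid Z(0)<k)$ and $U=k-Z(0)$. Summing \eqref{eq:llt} over short intervals with the weight $e^{-\theta U}$ gives
\begin{equation}\label{eq:p0}
p_0\sim\frac{G}{\theta\sigma\sqrt{2\pi n}},
\end{equation}
and shows that under $P'$ the law of $U$ tends to the exponential law of rate $\theta$. Also $dP'/dQ\le G/p_0=O(\sqrt n)$. Hence events of $Q$-probability $o(n^{-1/2})$ are negligible under $P'$.

In particular, $J/n\to\beta$ in $P'$-probability, by Hoeffding's inequality. Given the values $Y_i(0)$, the slope $Z'(0)$ has the law of $S_J$. So under $P'$ the variable $V=Z'(0)/\sqrt n$ is asymptotically $\mathcal N(0,\sigma_1^2)$ and asymptotically independent of $U$.

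\emph{Step 2: the rate $\nu$.} Let $f_j$ be the $Q$-density of $Z(0)$ on $\{J=j\}$. Then $\nu=G\sum_{j>m}f_j(k)\,\E S_j^-$. The function $f_j$ is $Q(J=j)$ times a shift of the $j$-fold convolution of a fixed truncated exponential density $f$ on $(0,1)$. As $f$ is bounded, Hoeffding's inequality shows that the terms with $|j-\beta n|>n^{2/3}$ contribute $o(G)$. For the other terms, $\E S_j^-\sim\sigma_1\sqrt{n/(2\pi)}$ uniformly.

The Fourier transform $\hat f(\xi)$ is $O(1/|\xi|)$ at infinity. Its modulus is below $1$ for $\xi\ne0$ and has a nondegenerate maximum at $0$. So the derivative of the $j$-fold convolution is bounded by $\int|\xi|\,|\hat f(\xi)|^j\,d\xi=O(1/j)$. The sum of the remaining $f_j$ therefore has Lipschitz constant $O(1/n)$. By \eqref{eq:llt} its integral over $[k,k+1]$ is asymptotic to $1/(\sigma\sqrt{2\pi n})$, and hence so is its value at $k$. We conclude that
\begin{equation}\label{eq:nuasy}
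\nu\sim\frac{G\sigma_1}{2\pi\sigma}.
\end{equation}
This is the second relation in \eqref{eq:large}. Since $p_0\to0$, \eqref{eq:bounds} gives $\liminf\nu\,\MTDL^*\ge1$.

\emph{Step 3: the shape of a visit below $k$.} Fix $h>0$. For $|s|\le h$ put
\[
X_i(s)=Y_i(s)-Y_i(0),\qquad\Delta_i(s)=X_i(s)-sY_i'(0),\qquad\mu(s)=\E_Q\Delta_1(s)=\E_QX_1(s).
\]
We have $|\Delta_i(s)|\le(r+w)|s|$, and $\Delta_i(s)=0$ unless $Y_i$ has a corner between $0$ and $s$. Corners occur at a rate of at most $3\lambda$, and the $Q$-law of one position has a bounded density with respect to its original law. Hence $Q(\Delta_i(s)\ne0)=O(|s|)$ and $\E_Q\Delta_i(s)^2=O(|s|^3)$.

Stationarity under the original law gives $\E_Qe^{-\theta X_1(s)}=1$. Therefore
\[
\theta\mu(s)=\E_Q\big[e^{-\theta X_1(s)}-1+\theta X_1(s)\big]=\tfrac12\theta^2\sigma_1^2s^2+O(|s|^3).
\]
The middle expression is positive for $s\ne0$. Otherwise $Y_1$ would almost surely take the same value at all multiples of $s$, although its values at distance greater than $D$ are independent and not constant. Since $\mu$ is continuous, there is a $c_0>0$ with $\mu(s)\ge c_0s^2$ on $[-h,h]$.

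Apply Bernstein's inequality at the points of a grid of mesh $n^{-2}$, and use the Lipschitz continuity of $\Delta_i$ between grid points. With $Q$-probability $1-O(1/n)$, for all $|s|\le h$,
\[
\Big|\sum_i\big(\Delta_i(s)-\mu(s)\big)\Big|=O\Big(\sqrt{n|s|^3\log n}+|s|\log n+1/n\Big).
\]
Put $s=u/\sqrt n$. With $P'$-probability tending to $1$, for all $|u|\le h\sqrt n$,
\[
\Big|Z(u/\sqrt n)-k-\big(-U+Vu+n\mu(u/\sqrt n)\big)\Big|\le n^{-1/5}(1+u^2).
\]
Since $n\mu(u/\sqrt n)\ge c_0u^2$, the set of $u$ with $Z(u/\sqrt n)<k$ lies in an interval whose length is bounded in probability. On bounded intervals, $Z(u/\sqrt n)-k$ is uniformly approximated by the parabola $-U+Vu+\theta\sigma_1^2u^2/2$.

Let $\Lambda$ be the Lebesgue measure of $\{s\in[-h,h]:Z(s)<k\}$. Under $P'$, the variable $\sqrt n\Lambda$ thus converges in law to the distance between the roots of the limiting parabola. Writing $U,V$ also for the limits, this distance is
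\[
\frac{2\sqrt{V^2+2\theta\sigma_1^2U}}{\theta\sigma_1^2}=\frac{2\chi}{\theta\sigma_1}.
\]
Here $\chi^2=V^2/\sigma_1^2+2\theta U$ is chi-squared with three degrees of freedom, so $\E[1/\chi]=\sqrt{2/\pi}$.

\emph{Step 4: the upper bound.} We use the harmonic mean identity for sojourn times (see \cite{Aldous}). If $\Lambda'$ is the time that $Z$ spends below $k$ in $[0,h]$, then
\[
p(h)=\E\int_0^h\frac{\one\{Z(s)<k\}}{\Lambda'}\,ds\ge h\,p_0\,\E_{P'}[1/\Lambda],
\]
where $0/0=0$. The inequality follows from $[0,h]\subseteq[s-h,s+h]$ and stationarity. Step 3, Fatou's lemma, \eqref{eq:p0} and \eqref{eq:nuasy} now give
\[
p(h)\ge(1-o(1))\,h\,p_0\sqrt n\,\frac{\theta\sigma_1}{\sqrt{2\pi}}=(1-o(1))\,h\nu .
\]
By \eqref{eq:window}, $\limsup\nu\,\MTDL^*\le(h+D)/h$. Let $h\to\infty$.
\end{proof}

\section{Numerical Results}

Table~\ref{tab:gain} evaluates Corollary~\ref{cor:factor}. Its first row also equals the leading factor for exponential parallel repair \cite{Angus}. With four parity disks and equal speeds, the optimum is $96$ times the value \eqref{eq:base} and four times the value for exponential parallel repair. Two simultaneous writes and blocks of $L=12$ symbols suffice to approach it.

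\begin{table}[h]
\centering
\caption{Limit of $\MTDL^*_c/\MTDL_0$ as $\lambda\to0$, with $w=1/t_{rep}$.}
\label{tab:gain}
\begin{tabular}{l|rrrr}
 & $m=2$ & $m=3$ & $m=4$ & $m=6$\\\hline
Serial, $r\ge w$ & 2 & 6 & 24 & 720\\
Parallel, $r=w$ & 2 & 12 & 96 & 25920\\
Parallel, $r\ge mw$ & 4 & 36 & 576 & 518400
\end{tabular}
\end{table}

Theorem~\ref{thm:nu} also gives a guarantee at a fixed failure rate. As in \cite{Agg}, take $n=10$, $k=6$ and $\lambda=4$ per year. Let $r=w=1/t_{rep}$ and $x=\lambda t_{rep}$. Then \eqref{eq:nu} reads
\[
\nu=\lambda x^4e^{-12x}\Big(315+2730x+\tfrac{21140}{3}x^2+6040x^3+\cdots\Big),
\]
with two further terms. For $x=0.01$, so that $t_{rep}$ is about $22$ hours, we get $\nu\approx1.217\times10^{-5}$ per year and $p_0<10^{-8}$. Hence $\MTDL^*\ge8.2\times10^4$ years, while \eqref{eq:base} gives about $827$ years.

\section{Conclusions}

For disks with fixed read and write speeds and a controller with negligible memory, the best lifetime under parallel repair is given by the formula \eqref{eq:C} for every failure history. For Poisson failures, the optimal MTDL is asymptotic to $1/\nu$, both for rare failures and for large systems with code rate below $\kappa^*$. For rare failures and equal speeds, parallel repair improves on the best serial repair by the factor $\lfloor m/2\rfloor!\lceil m/2\rceil!$.

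Two questions remain. We have solved the serial model only to leading order in $\lambda$. Also, the scheme of Theorem~\ref{thm:path} recombines data inside the disks. Theorem~\ref{thm:rare} shows that this is unnecessary for rare failures, but we do not know whether it can be avoided for every failure history.

\begin{thebibliography}{99}
\bibitem{Agg} V. Aggarwal, ``Reliability of k-out-of-n data storage system with deterministic parallel and serial repair,'' arXiv:1611.08514, 2016.
\bibitem{Chen} P. M. Chen, E. K. Lee, G. A. Gibson, R. H. Katz, and D. A. Patterson, ``RAID: High-performance, reliable secondary storage,'' \emph{ACM Comput. Surv.}, vol. 26, 1994.
\bibitem{Angus} J. E. Angus, ``On computing MTBF for a k-out-of-n:G repairable system,'' \emph{IEEE Trans. Rel.}, vol. 37, 1988.
\bibitem{CV} A. Campello and V. A. Vaishampayan, ``Reliability of erasure coded storage systems: A geometric approach,'' arXiv:1409.7286, 2014.
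\bibitem{VI} V. Venkatesan and I. Iliadis, ``Effect of codeword placement on the reliability of erasure coded data storage systems,'' in \emph{Proc. QEST}, 2013.
\bibitem{Opp} V. Aggarwal, C. Tian, V. A. Vaishampayan, and Y.-F. R. Chen, ``Distributed data storage systems with opportunistic repair,'' arXiv:1311.4096, 2013.
\bibitem{Dim} A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Luby} M. Luby, ``Repair rate lower bounds for distributed storage,'' arXiv:2002.07904, 2020.
\bibitem{HKM} B. Haeupler, M. Kim, and M. M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569, 2011.
\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. Karger, M. Effros, J. Shi, and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
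\bibitem{YB} M. Ye and A. Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{Stone} C. Stone, ``A local limit theorem for nonlattice multi-dimensional distribution functions,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{Aldous} D. Aldous, \emph{Probability Approximations via the Poisson Clumping Heuristic}. Springer, 1989.
\end{thebibliography}

\end{document}
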